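# A SHARP STORAGE THRESHOLD FOR EXTERIOR POINT METHOD OF CENTRES ITERATIONS WITH LIMITED BACKTRACKING

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Iteration procedures for the exterior point method of centres are studied on linear programs having $s$ non-zero coefficients of unrestricted bit length. A procedure observes only the minimised augmented cost and its derivatives, and carries $r$ real numbers from one minimisation to the next. It may use arbitrary semialgebraic updates and may overshoot, but never steps back past more than $r$ of its earlier exterior iterates. It is shown that, for absolute constants $c,C>0$ and $s\ge Cr$, every such procedure needs at least $(2r)^{c\sqrt{s/r}}$ minimisations to reach the optimal value of some non-degenerate problem. With $r=s+5$, on the other hand, $O(s^3)$ minimisations always suffice. Storage of order $s$ is therefore necessary and sufficient for a polynomial count in this class. For each fixed $r$ the best possible worst-case count is $2^{\Theta(s)}$.

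## 1. INTRODUCTION

Nearly all the work in the exterior point method of centres lies in the unconstrained minimisations, one for each value of a scalar parameter $t$. The rule which chooses the next value costs very little, so it is natural to try to save minimisations by making it more elaborate. This note examines how much such a rule must remember if the number of minimisations is to be polynomial.

The basic rules are due to Morrison [1] and to Kowalik, Osborne and Ryan [2], and their convergence rates were studied by Lootsma [3]. Zmood [4] showed that the minimised augmented cost has a double zero at the optimal value. Using the theory of Traub [5], he deduced that the tangent method converges quadratically and analysed two interpolation procedures. He suggested inverse interpolation and Halley's method as further candidates. The limits of *local* order in root finding were determined by Brent, Winograd and Wolfe [6], but local order says nothing about how long a procedure takes to reach its asymptotic regime.

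The same root finding problem occurs in level-set methods [7]. For linear programs the tangent method is essentially the LP-Newton method, whose finite termination was proved by Fujishige *et al.* [8]. Kitahara and Sukegawa [9] studied a bisection variant. For a polar variant, Li, Matsuno and Shi [10] give a bound polynomial in the bit length and an exponential upper bound for real data. For *interior* point methods, exponential lower bounds were obtained by Allamigeon and his co-authors [11, 12].

Lower bounds caused by limited storage are known for parity learning [13], for convex minimisation and feasibility with first order oracles [14, 15, 16], and for classes of simplex pivot rules [17]. These concern discrete storage and other kinds of information. They do not apply to a one-dimensional search using exact real numbers.

In this note we treat a whole class of rules at once. A rule may keep $r$ real numbers, update them by any semialgebraic maps of the minimised cost and its derivatives, overshoot, and backtrack past at most $r$ earlier exterior iterates. Let $T(s,r)$ be the best worst-case number of minimisations in this class, on linear programs with $s$ non-zero coefficients. We prove

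$$T(s,r)\ge(2r)^{c\sqrt{s/r}}\quad(s\ge Cr),\qquad T(s,s+5)=O(s^3).$$

The factor $r$ in the base makes the threshold sharp, with no logarithmic gap. A polynomial rule must be able to hold a fixed fraction of as many numbers as the problem itself contains. We also prove that $T(s,r)=2^{\Theta(s)}$ for fixed $r$. Thus the rules suggested in [4], with the usual bracketing safeguard, can improve the worst case of the tangent method by at most a constant factor in the exponent.

Several ideas are borrowed. The counter in Section 4 is the recursion of Allamigeon, Benchimol, Gaubert and Joswig [11], who also work with Puiseux series. Section 3 gives algebraic counterparts of the generators of Nisan [18] and of Nisan and Zuckerman [19], based on a rank extractor in the spirit of Gabizon and Raz [20]. Measuring real-valued information by derivatives goes back to Abelson [21]. Section 5.3 is similar in spirit to Grigoriev's point location method [22].

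## 2. PROBLEM DEFINITION AND PRELIMINARY RESULTS

**PROBLEM LP.** Minimise $f_0(x)$ over $x\in\mathbb R^n$ subject to $f_i(x)\le0$, $i=1,\dots,m$, where $f_0,\dots,f_m$ are affine.

The *size* of the problem is its number of non-zero coefficients, including constant terms. Its optimal value is denoted by $\bar v$. We call it *regular* if:

- the constraint set is compact with non-empty interior;
- at the minimum exactly $n$ constraints are active, with independent gradients and positive multipliers;
- $0<\bar v<1$.

Regular problems satisfy the Jacobian uniqueness condition assumed in [4].

Writing $a_+=\max(0,a)$, the augmented cost function and its minimum are

$$Q_t(x)=(f_0(x)-t)_+^2+\sum_{i=1}^m f_i(x)_+^2,\qquad Q(t)=\min_x Q_t(x).\tag{2.1}$$

Write the $m+1$ expressions being squared as $Ax-a-te_0$. Then $\sqrt{Q(t)}$ is the distance from $a+te_0$ to the cone $\{Ax+y:y\ge0\}$. Hence $\sqrt Q$ is convex and $Q$ is continuously differentiable. Also $Q(t)>0$ for $t<\bar v$, and such $t$ are called *exterior*, while $Q(t)=0$ for $t\ge\bar v$.

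**LEMMA 2.1.** The function $Q$ is piecewise quadratic. For $t<\bar v$ we have $Q''(t+)>0$, and $V(t)=t-Q'(t)/Q''(t+)$ satisfies

$$t<V(t)\le t-2Q(t)/Q'(t)\le\bar v.\tag{2.2}$$

For a given problem, $V(t)$ is determined by a set $I$ of rows. Moreover $V(t)=-\Delta_1/(2\Delta_2)$ with $\Delta_2\neq0$, where $\Delta_1,\Delta_2$ are integer polynomials of degree at most $2n+1$ in the coefficients. These polynomials depend only on $I$ and a set of columns.

*Proof.* Let $I$ index the positive components of $Ax-a-te_0$ at a minimiser. Stationarity shows that $Q(t)$ equals $Q_I(t)$, the squared distance from $(a+te_0)_I$ to the range of $A_I$. Each $Q_I$ is a non-negative polynomial of degree at most two. By continuity, $Q$ agrees with a single $Q_I$ on a right neighbourhood of any point.

For $t<\bar v$ convexity gives $Q'(t)<0$, and non-negativity of $Q_I$ gives $Q'(t)^2\le2Q(t)Q''(t+)$. This proves $Q''(t+)>0$ and the first two inequalities. The third follows from the convexity of $\sqrt Q$.

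Finally, $V(t)$ minimises $Q_I$. Up to a positive factor independent of $t$, $Q_I$ is the Gram determinant of a column basis of $A_I$ together with $(a+te_0)_I$. Take $\Delta_1,\Delta_2$ to be the coefficients of $t,t^2$ in this determinant. ∎

One minimisation is deemed to supply

$$J(t)=(Q(t),\,Q'(t),\,Q''(t+)).$$

Higher right derivatives vanish. Since $Q'(t)=-2(f_0(x(t))-t)$ at a minimiser $x(t)$ when $t<\bar v$, this includes all the information used by the iteration functions in [4].

**DEFINITION 2.1.** A *procedure with $r$ registers* is a finite set $\Psi$ of semialgebraic maps $\mathbb R^r\times\mathbb R^3\to\mathbb R^r$. A *run* is a finite sequence

$$\mathbf a_1=0,\qquad \mathbf a_{i+1}=\psi_i(\mathbf a_i,J(t_i)),\quad\psi_i\in\Psi,$$

where $t_i$ is the first component of $\mathbf a_i$. It is *admissible* if, for every $i$, we have $t_i\ge0$ and at most $r$ of $t_1,\dots,t_{i-1}$ lie in the interval $(t_i,\bar v)$.

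**DEFINITION 2.2.** $T(s,r)$ is the least $T$ for which some procedure with $r$ registers has, on every regular problem of size at most $s$, an admissible run with $t_i=\bar v$ for some $i\le T$.

The set $\Psi$ may depend on $s$. Between minimisations a procedure may therefore perform any number, bounded in terms of $s$, of arithmetic operations, root extractions and comparisons, with unlimited scratch space. The choice of $\psi_i$ is unrestricted, so the lower bounds also allow discrete memory and random choices among the maps. Every bracketing method started at $0$ has admissible runs. The upper bounds will use a single map.

We need some algebraic terminology. Write $\operatorname{td}$ for transcendence degree, and $F\prec E$ if every element of $F$ is algebraic over $E$. A tuple or matrix $X$ is *generic* over a field $E$ if its entries are algebraically independent over $E$. For diagonal matrices only the diagonal is counted. The *deficiency* of $X$ over $E$ is its number of entries minus $\operatorname{td}(E(X)/E)$.

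Let $\mathcal P$ be the field of real Puiseux series in a positive infinitesimal $\varepsilon$. The least exponent of a series is its *order*, $\operatorname{ord}$, and the corresponding coefficient is $\operatorname{lc}$. Of two positive series with different orders, the one of smaller order is larger. For a subfield $K$, let $\operatorname{res}K\subset\mathbb R$ be the field of constant terms of its elements of non-negative order.

The following standard facts will be used.

**(a)** Let $E\subset\mathbb C$ be a field and $X$ a complex tuple. As $D$ ranges over the derivations of $\mathbb C$ vanishing on $E$, the vectors $DX$ form a linear space of dimension $\operatorname{td}(E(X)/E)$. It is defined by equations over $E(X)$ [23, Ch. VIII].

**(b)** The field $\mathcal P$ is real closed. A first order condition with coefficients in a field $k\subset\mathbb R$ is equivalent, over both $\mathbb R$ and $\mathcal P$, to the same Boolean combination of polynomial sign conditions over $k$ [24, Ch. 2]. In particular, the value of a semialgebraic function defined over $k$ is algebraic over the field generated by $k$ and the arguments.

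**(c)** For subfields $K\subset K'$ of $\mathcal P$,

$$\operatorname{td}(\operatorname{res}K'/\operatorname{res}K)\le\operatorname{td}(K'/K).$$

Indeed, take a polynomial relation over $K$ between elements of non-negative order, and divide it by a coefficient of least order. Its constant term is a non-trivial relation over $\operatorname{res}K$.

## 3. UNPREDICTABLE SEQUENCES

In this section we construct long sequences which have a short description but cannot be extrapolated with little storage. All fields are countable subfields of $\mathbb C$.

**DEFINITION 3.1.** Let $X_1,X_2,\dots$ be a finite sequence of tuples. An *$R$-chain over $E$* is a sequence of fields $E_0,\dots,E_h$ containing $E$, such that

$$E_0\prec E,\qquad E_i\prec E_{i-1}(X_i),\qquad\operatorname{td}(E_i/E)\le R.$$

The sequence is *$R$-unpredictable over $E$* if, for every such chain, the next term $X_{h+1}$ is generic over $E_h$.

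We say that a rational matrix has *weight at least $d$* if every non-trivial complex combination of its rows has at least $d$ non-zero entries.

**LEMMA 3.1.** Let $M,M'$ have weights at least $d,d'\ge1$, and let the $w\times w'$ matrix $X$ have deficiency less than $dd'$ over $E$. If the diagonal matrices $Y,Y'$ are jointly generic over $E(X)$, then $MYXY'M'^T$ is generic over $E(Y,Y')$.

*Proof.* Let $U$ be the annihilator of the space of matrices $DX$ in (a). It is defined over $E(X)$, and $\dim U<dd'$. Replacing $E$ by $E(Y,Y')$ does not change $U$, since it does not change the deficiency of $X$.

Let $\mathcal C$ be the space of matrices $M^T\Lambda M'$. A non-zero member has at least $d$ non-zero rows, each with at least $d'$ non-zero entries. If the conclusion fails, (a) gives a $\Lambda\ne0$ annihilating every $MY(DX)Y'M'^T$. Hence

$$\mathcal C\cap Y^{-1}UY'^{-1}\ne\{0\}.\tag{3.1}$$

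This is a Zariski closed condition, defined over $E(X)$, on invertible diagonal matrices. As it holds for a generic pair, it holds for all pairs.

Take $Y_{ii}=\xi^{iw'}$ and $Y'_{jj}=\xi^{j}$, so that different cells are scaled by different powers of $\xi$. Order the cells by increasing exponent and choose an echelon basis of $U$. As $\xi\to\infty$, the space $Y^{-1}UY'^{-1}$ tends to the coordinate subspace on the pivot cells. There are fewer than $dd'$ of these, so the limit meets $\mathcal C$ only in zero. The same then holds for large $\xi$, contrary to (3.1). ∎

The next lemma is the source of the sharp threshold. The diagonal matrices in it may have far fewer than $R$ entries each. They can nevertheless be reused indefinitely, because a chain never acquires any information about them.

**LEMMA 3.2.** Let $M$ have weight at least $d$, where $d^2>R$. Let $\mathbf Y=(Y_\iota,Y'_\iota)_{\iota=1}^b$ be diagonal matrices, jointly generic over $E$. Suppose the square matrices $X_1,X_2,\dots$ are $R$-unpredictable over $E(\mathbf Y)$. Replace each $X_i$ by the block of $b$ matrices

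$$MY_\iota X_iY'_\iota M^T,\qquad\iota=1,\dots,b,$$

in any order, which may depend on $i$. The resulting sequence is $R$-unpredictable over $E$.

*Proof.* Take a chain for the new sequence. Its fields at the beginnings of blocks, with $\mathbf Y$ adjoined, form a chain for the old sequence over $E(\mathbf Y)$. Thus, if $F$ is the field at the beginning of the block of $X=X_i$, then

$$X\text{ is generic over }F(\mathbf Y).\tag{3.2}$$

We prove by induction that each term $Z$ is generic over $F'(\mathbf Y)$, where $F'$ is the field immediately preceding it.

Whenever this holds and $\mathbf Y$ is generic over $F'$, it follows that $\mathbf Y$ is generic over $F'(Z)$, and so over the next field. The induction hypothesis therefore makes $\mathbf Y$ generic over every field so far. With (3.2), this shows that $(X,\mathbf Y)$ is generic over $F$.

Let $Z$ be formed with the pair $(Y_\iota,Y'_\iota)$, and let $\mathbf Y^-$ denote the other pairs. Earlier terms of the block use only $X$ and $\mathbf Y^-$, so $F'\prec F(X,\mathbf Y^-)$. Consequently $(Y_\iota,Y'_\iota)$ is generic over $F'(X,\mathbf Y^-)$.

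Also $X$ is generic over $E(\mathbf Y^-)$ and $\operatorname{td}(F'/E)\le R$. The deficiency of $X$ over $F'(\mathbf Y^-)$ is thus at most $R<d^2$. Lemma 3.1, applied over $F'(\mathbf Y^-)$, completes the induction. ∎

**LEMMA 3.3.** Let $w=R+1$, and let the $w\times w$ matrices $H_1,H_2$ be jointly generic over $E$. Suppose the vectors $x_1,x_2,\dots$ are $R$-unpredictable over $E(H_1,H_2)$. Replacing each $x_i$ by $H_1x_i,H_2x_i$, in either order, gives a sequence which is $R$-unpredictable over $E$.

*Proof.* Stack $H_1,H_2$ to form $H$. As in (3.2), $x=x_i$ is generic over $F(H)$, where $F$ is the field at the beginning of its block. The deficiency of $H$ over $F$ is less than $w$.

Apply Lemma 3.1 to $H$, with $M$ the identity, $M'=(1,\dots,1)$, $Y'=\operatorname{diag}(x)$ and an auxiliary generic $Y$. It shows that $Hx$ is generic over $F$. Hence the first term $Z$ of the block is generic over $F$, and the second is generic over $F(Z)$. ∎

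**DEFINITION 3.2.** A *switched product* with $L$ digits in base $b=2^e$ is a scalar function

$$P(\iota_L,\dots,\iota_1)=W_h\cdots W_2W_1.$$

Each factor is either a fixed matrix or one of $b$ matrices chosen by a single digit. All these matrices are non-negative and have no zero row. The *size* is their total number of non-zero entries, plus $e$ times the total number of rows of the switched matrices, plus $Le$.

A *tree order* is a listing of all digit strings in which, for each $\ell$, the strings agreeing in $\iota_L,\dots,\iota_{\ell+1}$ are consecutive.

**THEOREM 3.1.** For $R\ge11$ and $L\ge1$ there are switched products with $L$ digits, whose entries are integers or parameters, of each of the following kinds:

(i) $b\ge R^{1/8}$ and size $O(L^2R)$;

(ii) $b=2$ and size $O(LR^2)$.

If the parameters are positive reals, jointly generic over $E$, then the values of the product in any tree order are $R$-unpredictable over $E$.

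*Proof.* (i) Put $d=\lceil\sqrt{R+1}\,\rceil\ge4$, and let $b=2^e$ be the largest power of two with $b^2\le d$. Then $b\ge\max(2,\sqrt d/2)\ge d^{1/4}\ge R^{1/8}$.

Put $w_\ell=1+\ell(d-1)$. Let $M_\ell$ be the $w_{\ell-1}\times w_\ell$ matrix whose rows are the coefficient vectors of $\xi^i(1+\xi)^{d-1}$, $0\le i<w_{\ell-1}$. By the Vandermonde determinant, a non-zero polynomial with a root of multiplicity at least $d-1$ at $-1$ has at least $d$ terms. So $M_\ell$ has weight at least $d$.

Start from a $w_L\times w_L$ matrix $X^{(L)}$ of parameters and put

$$X^{(\ell-1)}=M_\ell\,Y_{\ell,\iota_\ell}\,X^{(\ell)}\,Y'_{\ell,\iota_\ell}\,M_\ell^T,\qquad P=X^{(0)},$$

where all diagonal entries of the $Y$ and $Y'$ are further distinct parameters. Since $w_\ell\le Ld$ and $b(e+1)\le d$, the size is $O(L^2d^2)$.

Let $E^{(\ell)}$ be $E$ with the diagonal parameters of levels $1,\dots,\ell$ adjoined. The one-term sequence $X^{(L)}$ is $R$-unpredictable over $E^{(L)}$. By Lemma 3.2 and downward induction, the sequence of matrices $X^{(\ell)}$ is $R$-unpredictable over $E^{(\ell)}$. Take $\ell=0$.

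(ii) Let $P$ be the first component of $H_{1,\iota_1}\cdots H_{L,\iota_L}x$, where the matrices and the vector have dimension $R+1$ and distinct parameters as entries. Argue in the same way with Lemma 3.3. Passing to first components preserves unpredictability, since a chain for the components is a chain for the vectors. ∎

## 4. PROPERTIES OF THE AUGMENTED COST FUNCTION OF THE EXAMPLE

In this section we construct a problem over $\mathcal P$ whose function $Q$ displays an unpredictable sequence, one term at each scale of $\bar v-t$.

Fix a countable field $k\subset\mathbb R$ and a product from Theorem 3.1. Put $B=Le$ and $N=2^{B+1}=2b^L$. Take six copies of the product and a real number $v\in(0,1)$, so that $v$ and all the positive parameters are jointly generic over $k$. Let $\Gamma$ be the invertible $3\times3$ matrix with $2$ on the diagonal and $1$ elsewhere.

The problem has two common variables $z,q$ and two *sides*, $\sigma=0,1$. The *positions* of side $0$ are $1,3,\dots,N-1$, and those of side $1$ are $2,4,\dots,N$. Each side has a variable $p=p_\sigma$ and three *branches*. Each branch has its own copy of the product and its own variables $g_l,h_l,y_\nu$.

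With $\kappa=2^B+\sigma$ and $\lambda_l=\varepsilon^{2^{l-1}}$, branch $i$ begins with the rows

$$\begin{gathered}
g_B\le\varepsilon^{\kappa}\Gamma_{i1},\qquad h_B\le\varepsilon^{-\kappa}(\Gamma_{i2}q+\Gamma_{i3}p),\\
g_{l-1}\le\lambda_l(g_l+h_l),\quad h_{l-1}\le g_l/\lambda_l,\quad h_{l-1}\le h_l/\lambda_l\quad(l=B,\dots,1),\\
y_0\le g_0+h_0.
\end{gathered}\tag{4.1}$$

Identify a value $\iota$ of digit $\ell$ with a string of signs indexed by $(\ell-1)e<l\le\ell e$. Let $G_{\ell,\iota}$ be the sum over these $l$ of $h_l$ where the sign is positive and $g_l$ where it is negative. The $\nu$-th factor of the product contributes a vector $y_\nu$ and the componentwise rows

$$\begin{aligned}
y_\nu&\le W_\nu y_{\nu-1}&&\text{if the factor is fixed},\\
y_\nu&\le W_\nu(\iota)y_{\nu-1}+\varepsilon^{-1/2}G_{\ell,\iota}\mathbf 1\ \text{ for every }\iota&&\text{if it is switched by digit }\ell.
\end{aligned}\tag{4.2}$$

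Let $\phi_\sigma$ be the sum of the last (scalar) $y$ variables of the three branches. The *output row* of the side is

$$v-z\le\phi_\sigma.\tag{4.3}$$

Given $q$ and $p$, the *natural values* of the branch variables are obtained by setting each in turn equal to its least upper bound in (4.1) and (4.2).

**LEMMA 4.1.** Let $q>0$, $\operatorname{ord}q=2\rho$, $p\ge0$ and $\operatorname{ord}p\ge2\rho$. On either side the following hold.

(i) The natural values are positive, and their orders are continuous piecewise linear functions of $\rho$ alone. The order of $\phi_\sigma$ is at most $\rho$ minus the distance from $\rho$ to the positions of the side.

(ii) For each position $j$, one row can be *selected* for each branch variable so that, whenever $|\rho-j|\le\frac12$, every other row for that variable has a right hand side of smaller order.

(iii) Treating the selected rows as equations gives $\phi_\sigma=\alpha_j+\beta_jq+\gamma_jp$. These coefficients are positive, have orders $j,-j,-j$, and satisfy

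$$\mathbf c_j:=(\operatorname{lc}\alpha_j,\operatorname{lc}\beta_j,\operatorname{lc}\gamma_j)=(P_1,P_2,P_3)\,\Gamma.$$

Here $P_i$ is the value of the product in branch $i$ at a digit string depending on $j$. As $j$ increases, these strings appear in a tree order.

*Proof.* All terms are non-negative, so there is no cancellation. This gives the first assertion of (i). Put $d_B=\rho-\kappa$ and $d_{l-1}=|d_l|-2^{l-1}$. Induction in (4.1) gives

$$\operatorname{ord}g_l=\rho-d_l,\qquad\operatorname{ord}h_l=\rho+d_l,\qquad\operatorname{ord}y_0=\rho-|d_0|.$$

Let $O_0=\{0\}$, and for $l\ge1$ let $O_l$ be the odd integers in $(-2^l,2^l)$. The map $d\mapsto|d|-2^{l-1}$ sends each half of $O_l$ monotonically onto $O_{l-1}$ and preserves distance to these sets. The positions are $\kappa+O_B$, so $|d_0|$ is the distance from $\rho$ to the positions. No matrix in (4.2) has a zero row, so every component of every $y_\nu$ has order at most $\rho-|d_0|$. This proves (i).

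At $\rho=j$ the numbers $d_B,\dots,d_1$ are odd integers, and their signs define a digit string. By the monotonicity just noted, these strings appear in a tree order.

For $|\rho-j|=|d_0|\le\frac12$ the signs are unchanged, and $|d_l|\ge1-|d_0|$ for $l\ge1$. Thus $g_l$ and $h_l$ have different orders, which selects the row for $h_{l-1}$. If $\iota$ agrees with the signs, $\varepsilon^{-1/2}G_{\ell,\iota}$ has order at least $\rho-|d_0|+\frac12$. Otherwise its order is at most $\rho-1$. By induction every component of every $y_\nu$ has order exactly $\rho-|d_0|$, and the rows with agreeing $\iota$ satisfy (ii).

For (iii), take $q=\varepsilon^{2j}x$ and $p=\varepsilon^{2j}x'$ with $x,x'$ positive reals. Each step of (4.1) preserves or interchanges the leading coefficients of $g$ and $h$, and the selected terms $\varepsilon^{-1/2}G_{\ell,\iota}$ do not affect leading terms. Hence $\varepsilon^{-j}\alpha_j+\varepsilon^j\beta_jx+\varepsilon^j\gamma_jx'$ has order zero and constant term

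$$\sum_{i=1}^3P_i\,(\Gamma_{i1}+\Gamma_{i2}x+\Gamma_{i3}x').$$

Its three summands are non-negative, so each has non-negative order. Comparing coefficients of $1,x,x'$ proves (iii). ∎

**LEMMA 4.2.** The sequence $\mathbf c_1,\dots,\mathbf c_N$ is $R$-unpredictable over $k(v)$.

*Proof.* Take a chain $E_0,\dots,E_{j-1}$ and one of the three products on the side of $j$. Adjoin the parameters of the other five products to every field. The fields preceding the positions of this side then form a chain for the chosen product. By Theorem 3.1, its value at $j$ is transcendental over the enlarged $E_{j-1}$. This holds for each of $P_1,P_2,P_3$, so they are jointly generic over $E_{j-1}$. Finally, $\Gamma$ is rational and invertible. ∎

The *excess* of a row is its left hand side minus its right hand side. Let $\xi$ be the vector of excesses of the rows selected for $j$, together with that of the output row. Successive substitution gives the identity

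$$v-z=\alpha_j+\beta_jq+\gamma_jp+\zeta_j^T\xi,\tag{4.4}$$

where $\zeta_j\ge0$ and the entry of $\zeta_j$ for the output row is $1$.

Let $\theta=(\theta_1,\dots,\theta_{n-2})$ list all variables other than $z,q$. At $q=p_\sigma=0$ the natural values give $\phi_\sigma>0$. Now keep $q=0$, put $p_\sigma=-\delta$, and set each branch variable in turn $\delta$ below its least upper bound. If $\delta$ is a sufficiently high power of $\varepsilon$, then still $\phi_\sigma>0$. This gives a point $\theta^*$ such that $p_\sigma\le0$ and (4.1)–(4.3) hold strictly at $(z,q,\theta)=(v,0,\theta^*)$.

Choose an integer $K\ge N$ bounding the absolute values of the orders of the non-zero entries of $\theta^*$ and of all the $\zeta_j$. Let it also bound those of the natural values in Lemma 4.1 for $0\le\rho\le N$. Put $\eta=\varepsilon^{2K}$.

**PROBLEM EP.** Minimise $z$ subject to $q\le0$, $p_0\le0$, $p_1\le0$, the rows (4.1)–(4.3) multiplied by $\eta^{-1}$, and

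$$\begin{gathered}
v-z+(\theta_i-\theta_i^*)\le\eta^{-2}q\quad(i=1,\dots,n-2),\\
v-z-\sum_i(\theta_i-\theta_i^*)\le\eta^{-2}q,\qquad z\le v+1.
\end{gathered}\tag{4.5}$$

**LEMMA 4.3.** Problem EP is regular, with $\bar v=v$. Its size is at most an absolute constant times that of the switched product. (Over $\mathcal P$, compact means closed and bounded.)

*Proof.* The bound on the size follows by counting terms. Averaging the first $n-1$ rows of (4.5) gives $v-z\le\eta^{-2}q\le0$. Hence $z$ and $q$ are bounded, and then so is $\theta$.

It also follows that $z\ge v$, with equality only at the feasible point $(v,0,\theta^*)$. The active constraints there are these $n-1$ rows and $q\le0$. Their gradients are independent, and their multipliers are $1/(n-1)$ and $\eta^{-2}$ respectively. For sufficiently small $\delta'>0$, the point $(v+\delta',-\eta^2\delta'/2,\theta^*)$ is interior. ∎

For $1\le j\le N$ define

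$$\tau_j=v-\alpha_j,\qquad\chi_j=\big(\gamma_j^2+\eta^2\|\zeta_j\|^2\big)^{1/2},\qquad\omega_j=(\tau_j,\beta_j,\chi_j).$$

By the choice of $\eta$, the series $\chi_j$ and $\gamma_j$ have the same leading term. We also put $\alpha_0=v$, $\tau_0=0$ and $\omega_0=(0,1,1)$.

**THEOREM 4.1.** In Problem EP, suppose $t<v$ and $i\le\operatorname{ord}(v-t)<i+1$, where $i$ is an integer with $0\le i<N$. Then $J(t)$ is algebraic over $\mathbb Q(t,\omega_i,\omega_{i+1})$.

*Proof.* Let $\sigma(j)$ be the side of position $j$. Let $\widetilde Q(t)$ be the minimum of $u^2+q^2+\pi_0^2+\pi_1^2$ subject to

$$v-t\le u+\alpha_j+\beta_jq+\chi_j\pi_{\sigma(j)},\qquad j=1,\dots,N.\tag{4.6}$$

We first show that $Q(t)\ge\widetilde Q(t)$. Given any point $x$, let $\pi_\sigma\ge0$ be the square root of the contribution to $Q_t(x)$ from $p_\sigma\le0$ and the rows (4.1)–(4.3) of side $\sigma$. By (4.4) and the Cauchy–Schwarz inequality, $((z-t)_+,q_+,\pi_0,\pi_1)$ satisfies (4.6), which proves the claim.

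Next we locate the active constraints of (4.6). Its minimiser has the form

$$u=\sum_j\mu_j,\qquad q=\sum_j\mu_j\beta_j,\qquad\pi_\sigma=\sum_{\sigma(j)=\sigma}\mu_j\chi_j,$$

where $\mu_j\ge0$ vanishes unless constraint $j$ is active. Put $o=\operatorname{ord}(v-t)$. Since $o<N$, the origin violates constraint $N$, so $q>0$. Write $\operatorname{ord}q=2\rho$.

The orders of $u,\pi_0,\pi_1$ are at least $2\rho$. The right hand side of constraint $j$ therefore has order $\min(j,2\rho-j)=\rho-|\rho-j|$. Since some constraint is active,

$$o=\rho-\min_{1\le j\le N}|\rho-j|,$$

and every active $j$ attains this minimum. As $0\le o<N$, we have $\frac12\le\rho<N$. Every active $j$ thus satisfies

$$|\rho-j|\le\tfrac12,\qquad o\le j\le o+1,\tag{4.7}$$

and $o\ge\rho-\frac12$.

We now construct a point with $Q_t(x)\le\widetilde Q(t)$. Keep this $q$, put $z=t+u$, and treat each side as follows.

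*Case 1: the side has a position $j$ with $|\rho-j|\le\frac12$.* By (4.7), $\pi_\sigma=\mu_j\chi_j$, where $\mu_j$ may be zero. Put $p=\mu_j\gamma_j$, which has order at least $2\rho$. Define the branch variables successively so that the excesses of the selected rows equal the corresponding entries of $\mu_j\eta^2\zeta_j$.

These excesses have order at least $3K$, so each variable has the same leading term as its natural value. By Lemma 4.1(ii), all unselected rows are satisfied. By (4.4) and constraint $j$ of (4.6), the excess of the output row is at most $\mu_j\eta^2$. The side therefore contributes at most

$$\mu_j^2\big(\gamma_j^2+\eta^2\|\zeta_j\|^2\big)=\pi_\sigma^2.$$

*Case 2: the side has no such position.* Put $p=0$ and use natural values. Lemma 4.1(i) gives $\operatorname{ord}\phi_\sigma<\rho-\frac12\le o$. Hence $\phi_\sigma>v-t>v-z$, and the side contributes nothing.

At the point constructed, the left hand sides of the first $n-1$ rows of (4.5) have order at least $-K$. Their right hand side is positive and has order less than $-2K$. Also $z<v+1$. So (4.5) contributes nothing, and $Q(t)=\widetilde Q(t)$.

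By (4.7), all constraints of (4.6) except those numbered $i$ and $i+1$ may be deleted without changing the minimum. For $i=0$ only constraint $1$ remains. The remaining constraints involve $v$ and $\alpha_j$ only through $\tau_j$. Thus, on the open set of $t$ specified in the theorem, $Q$ is a fixed semialgebraic function over $\mathbb Q$ of $(t,\omega_i,\omega_{i+1})$. So are its right derivatives, and (b) completes the proof. ∎

## 5. GLOBAL CONVERGENCE BEHAVIOUR OF ITERATION ALGORITHMS

### 5.1 Procedures with Limited Storage

**THEOREM 5.1.** There are absolute constants $c,C>0$ such that

$$T(s,r)\ge(2r)^{c\sqrt{s/r}}\quad\text{for }s\ge Cr,\tag{5.1}$$

$$T(s,r)\ge2^{cs/r^2}\quad\text{for }s\ge Cr^2.\tag{5.2}$$

For each procedure and each bound, a single regular problem with rational coefficients forces that bound on all admissible runs.

*Proof.* Let $k$ be a countable field over which the maps in $\Psi$ are defined. Put $R=4r+7$ and construct Problem EP from either product of Theorem 3.1. We show that no admissible run over $\mathcal P$ has $t_i=v$ with $i\le N$.

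Divide the run into *stages* $0,1,2,\dots$. Stage $j$ ends with its first minimisation for which $t<v$ and $\operatorname{ord}(v-t)\ge j$. Let $K_j$ consist of the elements of $\mathcal P$ algebraic over the field generated by:

- $k$ and $\varepsilon$;
- the register contents at the beginning of stage $j$;
- the triples $\omega_i$ with $\max(0,j-r-1)\le i\le j$.

Put $E_j=(\operatorname{res}K_j)(\operatorname{lc}\alpha_j)$. This field contains $v$, which is $\operatorname{lc}\alpha_0$ and is the constant term of $\tau_j$ for $j\ge1$. By (c),

$$\operatorname{td}(E_j/k)\le r+3(r+2)+1=R.$$

We prove by induction, for each stage $j<N$ which is reached, that

**(A)** $\operatorname{lc}\alpha_j$ is transcendental over $\operatorname{res}K_j$;

**(B)** $E_0,\dots,E_j$ is an $R$-chain over $k(v)$ for $\mathbf c_1,\mathbf c_2,\dots$.

Both hold for $j=0$, because $\operatorname{res}K_0$ is algebraic over $k$. Assume them for $j$. Then

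$$\operatorname{ord}(v-t)\le j\qquad\text{for every }t\in K_j,\tag{5.3}$$

since otherwise $\varepsilon^{-j}(t-\tau_j)\in K_j$ would have constant term $\operatorname{lc}\alpha_j$.

We claim that the registers remain in $K_j$ until stage $j$ ends. Suppose they lie in $K_j$, and let $t$ be the current parameter. By (5.3), $t\ne v$. If $t>v$, then $J(t)=0$.

If $t<v$, admissibility gives $\operatorname{ord}(v-t)\ge\max(0,j-r-1)$. Indeed $t\ge0$, and if the order were less than $j-r-1$, the parameters ending the previous $r+1$ stages would all lie in $(t,v)$. When the order is less than $j$, Theorem 4.1 puts $J(t)$ in $K_j^3$. The claim now follows from (b).

If the stage ends, it does so with $\operatorname{ord}(v-t)=j$. Let $K'$ be the algebraic closure of $K_j(\omega_{j+1})$ within $\mathcal P$. Theorem 4.1 and (b) give $K_{j+1}\subset K'$.

By (B) and Lemma 4.2, $\mathbf c_{j+1}$ is generic over $E_j$. The field $\operatorname{res}K'$ contains

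$$\operatorname{lc}\alpha_j,\qquad\operatorname{lc}\beta_{j+1},\qquad\operatorname{lc}\gamma_{j+1},$$

which are the constant terms of $\varepsilon^{-j}(\tau_{j+1}-\tau_j)$, $\varepsilon^{j+1}\beta_{j+1}$ and $\varepsilon^{j+1}\chi_{j+1}$. By (A) and the genericity of $\mathbf c_{j+1}$, these three numbers are algebraically independent over $\operatorname{res}K_j$. But $\operatorname{td}(K'/K_j)\le3$, so (c) gives

$$\operatorname{res}K'\prec E_j(\operatorname{lc}\beta_{j+1},\operatorname{lc}\gamma_{j+1}).$$

Hence $\operatorname{lc}\alpha_{j+1}$ is transcendental over $\operatorname{res}K_{j+1}$, and $E_{j+1}\prec E_j(\mathbf c_{j+1})$. This proves (A) and (B) for $j+1$.

The parameter $t_i$ belongs to a stage $j\le i-1$. By (5.3), therefore, $t_i\ne v$ for all $i\le N$.

It remains to pass to rational data. Let $\mathbf x$ consist of $\varepsilon^{1/2}$, $v$ and the parameters of the products. The coefficients of Problem EP are integer Laurent polynomials in $\mathbf x$. Since $\Psi$ is finite, the following is a first order condition on $\mathbf x$ over $k$: the problem is defined and regular, and no admissible run of length at most $N$ reaches $\bar v$.

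This condition holds at our $\mathbf x$, which is generic over $k$. By (b) it is therefore implied by finitely many strict polynomial inequalities which $\mathbf x$ satisfies. These have a real solution, again by (b), and hence a rational one.

Finally, $N=2b^L$. With product (i) the problem has size at most $C_1L^2r$, for an absolute constant $C_1$, and $b\ge(2r)^{1/8}$. Taking $L=\lfloor\sqrt{s/(C_1r)}\rfloor$ gives (5.1). With product (ii) the size is at most $C_2Lr^2$, and $L=\lfloor s/(C_2r^2)\rfloor$ gives (5.2). ∎

### 5.2 The Tangent Method

Zero rows and unused variables may be deleted. A problem of size at most $s$ then has at most $s$ rows, including the cost, and at most $s$ variables. The following is the known finite termination property [8, 10] in our notation.

**LEMMA 5.1.** $T(s,1)\le2^s+1$.

*Proof.* The tangent method is $t_{i+1}=t_i-2Q(t_i)/Q'(t_i)$. While $t_i<\bar v$, (2.2) gives $t_i<V(t_i)\le t_{i+1}\le\bar v$. The values $V(t_i)$ are therefore distinct, and each is determined by one of at most $2^s$ sets of rows. ∎

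### 5.3 An Algorithm with Linear Storage

Pad the coefficient array with zeros to $s$ rows and $s+1$ columns. A *pattern* is a set of $s$ cells of this array, and there are $2^{O(s\log s)}$ patterns. For a pattern containing its non-zero coefficients, the problem is a point $\mathbf x^*\in\mathbb R^s$. For each pattern, Lemma 2.1 supplies at most $4^s$ pairs $(\Delta_1,\Delta_2)$ of polynomials in $s$ variables.

Suppose a list $y_1,\dots,y_h$ of real numbers is given. Choose a pattern, and one of its pairs for each $y_i$. Let $Z\subset\mathbb C^s$ be the common zero set of the resulting polynomials $2y_i\Delta_2+\Delta_1$.

A real number $y$ is a *candidate* if some such $Z$ has an irreducible component on which, for some pair of the same pattern, $2y\Delta_2+\Delta_1$ vanishes identically and $\Delta_2$ does not.

By Bézout's inequality [25], $Z$ has at most $(2s+1)^h$ components. Each component and pair gives at most one candidate. For $h\le s$ there are thus $2^{O(s^2)}$ candidates.

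Equivalently, $y$ is a candidate if, for some choices as above, $Z$ has a point where $\Delta_2\neq0$ and near which $2y\Delta_2+\Delta_1$ vanishes on $Z$. This is a first order condition in real and imaginary parts, so the candidates depend semialgebraically on the list.

**Algorithm S**

*Step 0.* Evaluate $J(0)$. Set $\underline t=0$ and $\overline t=1$, and let the list be empty.

*Step 1.* While $(\underline t,\overline t)$ contains candidates, evaluate $J$ at a median one, $y$. Set $\underline t=y$ if $Q(y)>0$, and otherwise set $\overline t=y$.

*Step 2.* Evaluate $J$ at $y=V(\underline t)$. If $Q(y)=0$, stop. Otherwise append $y$ to the list, set $\underline t=y$ and return to Step 1.

**THEOREM 5.2.** $T(s,s+5)=O(s^3)$.

*Proof.* Throughout, $\underline t<\bar v\le\overline t$, and no evaluation is made below $\underline t$. So the run is admissible. By (2.2), it stops only at $y=\bar v$.

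Let $Z$ be formed from a pattern of the actual problem and the pairs which actually produced the listed values. Then $\mathbf x^*\in Z$. Suppose Step 2 appends $y$, and let $(\Delta_1,\Delta_2)$ be its pair, so that $\Delta_2(\mathbf x^*)\ne0$.

Since $y\in(\underline t,\overline t)$, it is not a candidate. Therefore $2y\Delta_2+\Delta_1$ does not vanish identically on any component of $Z$ through $\mathbf x^*$. Appending $y$ thus lowers the local dimension of $Z$ at $\mathbf x^*$. This dimension is initially $s$, so at most $s$ values are appended.

Each execution of Step 1 takes $O(s^2)$ evaluations, giving $O(s^3)$ in all. The registers hold the list, the numbers $t,\underline t,V(\underline t),\overline t$, and one integer recording the length of the list and the current step. The update is a single semialgebraic map. ∎

**COROLLARY 5.1.** For the procedures and admissible runs of Definition 2.1:

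(i) if $T(s,r(s))$ is bounded by a polynomial in $s$, then $r(s)=\Omega(s)$, and $r(s)=s+5$ suffices for such a bound;

(ii) for each fixed $r$, $T(s,r)=2^{\Theta(s)}$.

*Proof.* Suppose $r/s\to0$ along a subsequence. Where $r\ge\sqrt s$, (5.1) gives $T\ge s^{(c/2)\sqrt{s/r}}$. Where $r<\sqrt s$, it gives $T\ge2^{cs^{1/4}}$. Both bounds are superpolynomial, and with Theorem 5.2 this proves (i). Part (ii) follows from (5.2) and Lemma 5.1. ∎

## 6. CONCLUDING REMARKS

For semialgebraic rules which use the minimised cost and its derivatives and have limited backtracking, the storage needed for a polynomial number of minimisations has been determined up to a constant factor. With fixed storage, no choice of order, interpolation formula or safeguard avoids an exponential worst case. The examples satisfy the hypotheses under which the tangent method converges rapidly near the optimum.

Two steps carry the proof. Lemma 3.2 lengthens an unpredictable sequence by a power of $r$ at each level, which removes the logarithmic loss of a binary construction. In Theorem 5.1, each new scale supplies three numbers whose leading coefficients already account for all the residue information they can carry. Exact knowledge of their higher order terms is therefore of no help.

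The results have definite limits. The examples have very long coefficients, and nothing is claimed in terms of bit length. Algorithm S economises only on minimisations, and its update is not claimed to be efficiently computable. The lower bounds do not cover unlimited backtracking, or rules which inspect $x(t)$ or rescale the problem. They do not bear on algorithms which read the coefficients, such as the recently announced strongly polynomial methods (see [26]). The exact growth of $T(s,r)$ between bounded and linear storage remains open.
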